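\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadratic payoffs decide which curvature conditions\\ make gradient descent-ascent converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gradient descent-ascent, one group of variables descends a payoff function while another group ascends it. Convergence is usually deduced from a condition on the Hessian of the payoff. This paper finds all conditions that suffice, among those that are convex, open, and independent of the orthonormal coordinates used within each group. Such a condition forces all bounded trajectories of all payoffs to approach steady states if and only if it admits no quadratic payoff with a periodic orbit. The maximal conditions form a circle. Each one assigns masses, of either sign, to the two groups, and requires a Newtonian friction matrix to be positive definite for a multiplier that may change from point to point. The payoff need not be convex or concave in either group. Since the multiplier varies, the Newtonian energy is no longer a Lyapunov function. A replacement is obtained by splitting the payoff into two parts, each dominated by one group of variables. It also gives a dimension-independent rate for the discrete algorithm.
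\end{abstract}

Let $S(x,y)$ be a $C^2$ payoff function of $x\in R^m$ and $y\in R^n$, where $m,n\geq1$. Gradient descent-ascent is the dynamical system
\begin{equation}\label{eq:GDA}
\dot x=-S_x,\qquad \dot y=S_y .
\end{equation}
Its simplest oscillations occur for $m=n=1$ and $S=ax^2/2+cxy+by^2/2$. This payoff has nonconstant periodic orbits exactly when
\begin{equation}\label{eq:center}
a=b,\qquad |c|>|a| .
\end{equation}
Any hypothesis on the Hessian that guarantees convergence has to exclude these linear oscillators. One would not expect that to be enough, because a nonlinear system in many dimensions can have limit cycles or chaos that none of its linearizations predicts. The main result is that it is enough, for every hypothesis of the following kind.

A \emph{curvature condition} is a nonempty open convex set $\K$ of symmetric $(m+n)\times(m+n)$ matrices that is invariant under conjugation by $O(m)\times O(n)$. A payoff \emph{satisfies} $\K$ if its Hessian lies in $\K$ everywhere. Strict lower bounds on the smallest eigenvalues of $S_{xx}$, $S_{yy}$ or the whole Hessian are curvature conditions. So are strict upper bounds on their largest eigenvalues or on $\|S_{xy}\|$, and any consistent finite combination of these bounds.

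Throughout, $z=(x,y)$, $N=m+n$, $g=\nabla S$, and $Q=\mathrm{diag}(I_m,-I_n)$. The vector field \eqref{eq:GDA} is $F=-Qg$. The abbreviation $Q(p)$ stands for $p^TQp=|p_x|^2-|p_y|^2$.

\section{Earlier convergence criteria}

\subsection{Games and optimization}
Kose \cite{Kose} and Uzawa \cite{Uzawa} proved convergence for strictly convex-concave payoffs with a saddle point. Seung \cite{Seung} allowed multiple steady states by assuming only that
\begin{equation}\label{eq:Seung}
\sup_z\lambda_{max}(S_{yy})<\inf_z\lambda_{min}(S_{xx}).
\end{equation}
His Lyapunov function is the energy of a Newtonian system with friction. Condition \eqref{eq:Seung} still makes $S$ convex in $x$ or concave in $y$, and he asked whether general results exist when neither holds.

Later work gives global convergence under strong concavity in $y$ and a separation of time scales \cite{LJJ}, and finds the order of the separation needed for local convergence \cite{LFDJ}. Two-sided Polyak-{\L}ojasiewicz inequalities suffice with a separation of time scales \cite{YKH}, but not without one \cite{Mourrat}.

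\subsection{Electrical circuits}
Equations \eqref{eq:GDA} also describe nonlinear RLC networks. Brayton and Moser \cite{BM} built Lyapunov functions by adding a constant multiple of $S$ to a quadratic form in $\nabla S$. Their method was developed further in \cite{CW,JS}. The energy in Section \ref{sec:Newton} belongs to their family.

\subsection{Stability theory}
Bounded trajectories of any smooth vector field converge if the two largest eigenvalues of the symmetric part of its Jacobian have negative sum everywhere \cite{Smith,LM}. For \eqref{eq:GDA}, this is one more curvature condition. The conjectures of Kalman and of Markus and Yamabe proposed that testing all linearizations should rule out nonlinear oscillation. Both are false for general systems \cite{BL}. Theorem \ref{thm:main} is a principle of this type that holds in every dimension and permits multiple steady states.

\section{Informal summary of convergence results}
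Each of the Hessian criteria above supplies a sufficient condition. Theorem \ref{thm:main} gives the complete list:
\begin{quote}
A curvature condition guarantees convergence of bounded trajectories exactly when none of its two-variable sections is the oscillator \eqref{eq:center}.
\end{quote}
So a question about all nonlinear payoffs in a class reduces to a calculation with three numbers. The largest conditions that pass this test are indexed by a pair of masses, up to a positive factor.

The substance is Theorem \ref{thm:lyap}, which provides a Lyapunov function for every pair of masses. Its proof writes $S=U+V$, where $U$ varies faster with $x$ than with $y$, and $V$ varies faster with $y$ than with $x$. Then $U-V$ decreases along trajectories, just as it would for a separable payoff $U(x)+V(y)$.

\section{Newtonian dynamics with two masses}\label{sec:Newton}
For real masses $\mu,\nu$ and a real multiplier $r$, consider the energy
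\[
E=\tfrac{\mu}{2}|\dot x|^2+\tfrac{\nu}{2}|\dot y|^2-rS .
\]
If $H$ is the Hessian of $S$, then $\dot E=-\dot z^T\Gamma\dot z$, with friction matrix
\[
\Gamma=\begin{pmatrix}\mu H_{xx}-rI&\frac{\mu-\nu}{2}H_{xy}\\[2pt]
\frac{\mu-\nu}{2}H_{yx}&rI-\nu H_{yy}\end{pmatrix}.
\]
Condition \eqref{eq:Seung} makes $\Gamma$ positive definite with $\mu=\nu=1$ and a single $r$.

A \emph{section} of $H$ is a triple $(a,b,c)=(e^TH_{xx}e,\ e'^TH_{yy}e',\ e^TH_{xy}e')$, where $e\in R^m$ and $e'\in R^n$ are unit vectors. For $(\mu,\nu)\neq(0,0)$, let $\K_{\mu,\nu}$ be the set of symmetric matrices whose sections all satisfy
\begin{equation}\label{eq:masses}
\mu a-\nu b>|\mu-\nu|\,|c| .
\end{equation}
This is a curvature condition. It says that $\Gamma$ is positive on nonzero velocities with $|\dot x|=|\dot y|$. By Finsler's lemma \cite{Finsler}, that is the same as saying that $\Gamma$ is positive definite for some $r$ depending on $H$. Three cases are easy to read.
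\begin{itemize}
\item For masses $(1,1)$, it says that $\lambda_{max}(H_{yy})<\lambda_{min}(H_{xx})$. This is the local version of \eqref{eq:Seung}, which appears in a footnote of \cite{Seung}.
\item For masses $(0,1)$, it holds if $\|H_{xy}\|<-\lambda_{max}(H_{yy})$, whatever $H_{xx}$ is.
\item For masses $(1,-1)$, it says that the second derivative is positive along every line on which $x$ and $y$ move at equal speeds.
\end{itemize}
When $r$ depends on position, $\dot E$ acquires the term $-\dot rS$, which has no definite sign. The energy argument then fails, but its conclusion turns out to survive.

\section{Convergence of bounded trajectories}

\begin{theorem}\label{thm:main}
For a curvature condition $\K$, the following are equivalent.
\begin{enumerate}
\item For every payoff satisfying $\K$, every bounded trajectory of \eqref{eq:GDA} approaches the set of steady states.
\item No quadratic payoff satisfying $\K$ has a nonconstant periodic orbit.
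\item No section of a matrix in $\K$ satisfies \eqref{eq:center}.
\item $\K\subset\K_{\mu,\nu}$ for some $(\mu,\nu)\neq(0,0)$.
\end{enumerate}
\end{theorem}

If the steady states are isolated, statement 1 gives convergence to one of them, because limit sets are connected. Unequal learning rates are covered too. They are removed by rescaling $y$, which carries curvature conditions to curvature conditions.

\begin{theorem}\label{thm:lyap}
Let $\Omega$ be the product of a closed ball in $R^m$ and a closed ball in $R^n$. Suppose that the Hessian of $S$ lies in $\K_{\mu,\nu}$ on $\Omega$. Then there are a Lipschitz function $L$ on $\Omega$ and a constant $\gamma\in(0,1]$ such that, almost everywhere,
\begin{equation}\label{eq:lyap}
\nabla L\cdot F\leq-\frac{\gamma}{2}\left(|F|^2+|\nabla L|^2\right).
\end{equation}
The constant $\gamma$ depends only on the masses, a positive lower bound for the margin in \eqref{eq:masses} on $\Omega$, and an upper bound $\ell$ for the norm of the Hessian on $\Omega$.
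\end{theorem}

Theorem \ref{thm:lyap} is proven in Sections \ref{sec:split}--\ref{sec:opposite}. Its consequences are drawn first.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:lyap}, let $B=\mathrm{diam}(\Omega)\max_\Omega|g|$. A trajectory that stays in the interior of $\Omega$ satisfies $\int_0^\infty|g|^2dt\leq4B/\gamma^2$. If $0<\eta\leq\gamma/(4\ell)$ and the iterates $z_{j+1}=z_j+\eta F(z_j)$ stay in the interior of $\Omega$, then
\[
\sum_j\eta\,|g(z_j)|^2\leq 8B/\gamma^2 .
\]
In particular, some iterate among the first $O(\epsilon^{-2})$ has $|g|\leq\epsilon$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:lyap} gives $|\nabla L|\leq2|g|/\gamma$, so $L$ varies by at most $2B/\gamma$. The inequality is convex in $\nabla L$, and $F$ is continuous. Hence mollifications of $L$ satisfy it everywhere on compact subsets of the interior, with a vanishing error, and it may be integrated along curves. This proves the first bound.

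On the segment from $z_j$ to $z_{j+1}$, one has $|F-F_j|\leq\eta\ell|F_j|$, where $F_j=F(z_j)$. So
\[
\nabla L\cdot F_j\leq-\tfrac\gamma2\left((1-\eta\ell)^2|F_j|^2+|\nabla L|^2\right)+\eta\ell|F_j||\nabla L|\leq-\tfrac\gamma4|F_j|^2 .
\]
Integrate along the segment and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement 1 clearly implies 2.

Let $\mathcal C$ be the set of all sections of matrices in $\K$. By invariance, $\mathcal C$ is the image of $\K$ under restriction to the $x_1y_1$ plane. It is therefore open, convex, and symmetric under $c\mapsto-c$.

To see that 2 implies 3, average a matrix in $\K$ with its conjugate by the map that negates all coordinates except $x_1$ and $y_1$. The average lies in $\K$ and has the same restriction to the $x_1y_1$ plane. Its quadratic payoff leaves that plane invariant. A section satisfying \eqref{eq:center} would thus produce a periodic orbit.

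Assume 3. Then $\mathcal C$ is disjoint from the convex cone $\{a=b,\ c>|a|\}$. So some linear function $\mu a-\nu b-\kappa c$ is positive on $\mathcal C$ and nonpositive on the cone. Evaluating it at $(1,1,1)$ and $(-1,-1,1)$ gives $\kappa\geq|\mu-\nu|$. By the symmetry of $\mathcal C$, every section satisfies $\mu a-\nu b>\kappa|c|$. This proves 4.

Assume 4, and enclose a bounded trajectory in the interior of some $\Omega$. By Corollary \ref{cor:rate}, $|g|^2$ is integrable in time. It is also uniformly continuous in time, so it tends to zero. This proves 1.
\end{proof}

\begin{corollary}\label{cor:maximal}
The maximal curvature conditions that guarantee statement 1 are exactly the $\K_{\mu,\nu}$ with $\mu^2+\nu^2=1$. None of them contains a matrix in which both diagonal blocks fail to be definite.
\end{corollary}

\begin{proof}
The matrix $\mathrm{diag}(aI,bI)$ lies in $\K_{\mu,\nu}$ exactly when $\mu a>\nu b$, so none of these conditions contains another. If neither block is definite, some section has $a=b=0$, which violates \eqref{eq:masses}.
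\end{proof}

\section{Two examples}
First let $S=\lambda_1|x|^2/2-\lambda_2|y|^2/2+f(x,y)$, where $f$ is arbitrary subject to $\|\nabla^2f\|<\ell$. The numbers $\lambda_1,\lambda_2$ are the decay rates of the two groups. The triple $(a,a,c)$ is an admissible section exactly when
\[
\left|a-\tfrac{\lambda_1-\lambda_2}{2}\right|+\sqrt{\left(\tfrac{\lambda_1+\lambda_2}{2}\right)^2+c^2}<\ell .
\]
The infimum of the left side over $|c|>|a|$ is $\sqrt{(\lambda_1^2+\lambda_2^2)/2}$. So bounded trajectories approach steady states for every $f$ if and only if
\[
\lambda_1^2+\lambda_2^2\geq2\ell^2 .
\]
For comparison, the argument of \cite{Seung} needs $\lambda_1+\lambda_2\geq2\ell$, and convexity-concavity needs $\min(\lambda_1,\lambda_2)\geq\ell$.

The second example needs both opposite masses and a varying multiplier. Let $m=n$, and consider the matrices $\left(\begin{smallmatrix}aI&cI\\cI&bI\end{smallmatrix}\right)$ with $(a,b,c)$ equal to $(2,-3,0)$, $(-1,3,0)$ and $(5,0,3)$. All three lie in $\K_{2,-1}$. Take a smooth periodic path $A(t)$ in $\K_{2,-1}$ that pauses at each of them, and set
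\[
S(z)=\tfrac12\,z^TA\big(\epsilon\log(1+|z|^2)\big)\,z .
\]
The Hessian is $A+O(\epsilon)$ uniformly, so Theorem \ref{thm:main} applies for small $\epsilon$. This payoff is convex-concave in some regions and concave-convex in others. The first two matrices force any admissible masses to satisfy $-2\mu/3<\nu<-\mu/3$. For such masses the first matrix requires $r>0$ and the second requires $r<0$. Thus no constants $\mu,\nu,r$ make $\Gamma$ positive definite everywhere.

\section{Splitting the payoff}\label{sec:split}
The proof of Theorem \ref{thm:lyap} rests on one inequality. If $|p_y|\leq\tau|p_x|$ and $|q_x|\leq\tau|q_y|$ with $\tau<1$, then
\begin{equation}\label{eq:key}
(p-q)^TQ(p+q)=Q(p)-Q(q)\geq\gamma_\tau(|p|^2+|q|^2),\qquad\gamma_\tau=\frac{1-\tau^2}{1+\tau^2}.
\end{equation}
By the Cauchy-Schwarz inequality it follows that
\begin{equation}\label{eq:transverse}
|p|+|q|\leq(2/\gamma_\tau)\,|p\pm q| .
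\end{equation}

The following normal form will be used. Here $\varepsilon=\pm1$, $0<\tau_0<1$, and $\delta,M>0$.
\begin{quote}
(A) $S$ is smooth, and all sections of its Hessians satisfy
\[
a-\varepsilon b\geq|\tau^{-1}-\varepsilon\tau|\,|c|+\delta\qquad\text{for }\tau_0\leq\tau\leq1 .
\]
(B) Outside a compact set, $S=M(\Phi_1(x)-\varepsilon\Phi_2(y))$. Each $\Phi_i$ is smooth, and equals $|\cdot|^2/2$ plus a constant for large arguments.
\end{quote}

\begin{proposition}\label{prop:split}
Assume (A) and (B). On any product of balls $\Omega$ there are Lipschitz functions $U,V$ with $U+V=S$ such that $|U_y|\leq\tau_0|U_x|$ and $|V_x|\leq\tau_0|V_y|$ almost everywhere.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lyap} from Proposition \ref{prop:split}]
Center $\Omega$ at the origin. Inequality \eqref{eq:masses} holds with a uniform margin near $\Omega$, and mollification preserves this. It suffices to treat smooth $S$ with a uniform $\gamma$. Indeed, the functions $L$ for the mollified payoffs are uniformly Lipschitz, and \eqref{eq:lyap} passes to weak limits of their gradients by convexity.

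Spend half the margin to make both masses nonzero. Negating $S$, $L$ and the masses if necessary, normalize them to $(1,\varepsilon k^2)$ with $k>0$. In the variables $x$ and $y'=y/k$, inequality \eqref{eq:masses} reads $a-\varepsilon b>|k^{-1}-\varepsilon k|\,|c|$. The function $|\tau^{-1}-\varepsilon\tau|$ decreases on $(0,1]$ and is unchanged by $\tau\mapsto1/\tau$. So (A) holds near $\Omega$ for some $\tau_0<\min(k,1/k)$, which depends only on the stated data.

Choose smooth convex $\Phi_1,\Phi_2$ that vanish on the two balls and equal $|\cdot|^2/2$ plus a constant outside slightly larger balls. Let $\psi$ be a smooth, compactly supported function equal to one near the product of the larger balls. Replace $S$ by $\psi S+M(\Phi_1-\varepsilon\Phi_2)$, which changes nothing on $\Omega$. The added term leaves $c$ alone and never decreases $a-\varepsilon b$. Outside the larger product it increases $a-\varepsilon b$ by at least $M$. So (A) and (B) hold globally for large $M$.

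Apply Proposition \ref{prop:split} and return to the original variables. Then $|U_y|\leq\tau|U_x|$ and $|V_x|\leq\tau|V_y|$ with $\tau=\tau_0/\min(k,1/k)<1$. Set $L=U-V$. Inequality \eqref{eq:key} with $p=\nabla U$ and $q=\nabla V$ is exactly \eqref{eq:lyap}.
\end{proof}

From now on (A) and (B) are assumed, and $\ell$ denotes a global bound for the norm of the Hessian. The first lemma turns (A) into an invariant cone condition, of the kind familiar from hyperbolic dynamics.

\begin{lemma}\label{lem:cone}
Let $D=\mathrm{diag}(I,\varepsilon I)$, let $H(t)$ be a continuous family of Hessians of $S$, and let $\tau_0\leq\tau\leq1$. Suppose that $\dot\zeta=-DH\zeta$ or $\dot\zeta=-HD\zeta$. If the ratio $|\zeta_x|/|\zeta_y|$ is initially at most $\tau$, then at time $t\geq0$ it is at most $\max(\tau e^{-\delta t},\tau_0)$. For $\dot\zeta=HD\zeta$, the same holds for $|\zeta_y|/|\zeta_x|$.
\end{lemma}

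\begin{proof}
In each case the ratio $u$ satisfies $\dot u/u=-(a-\varepsilon b)\pm(u^{-1}-\varepsilon u)c$, where the section is taken along $\zeta_x$ and $\zeta_y$. This is at most $-\delta$ while $\tau_0\leq u\leq1$.
\end{proof}

The functions $U$ and $V$ will be exponential decay rates of differential forms. Identify $n$-vectors with $n$-forms by the Euclidean inner product. Write $\iota$ for contraction, $dy=dy_1\wedge\dots\wedge dy_n$, and $\xi_0=\ip{\xi}{dy}$. The plane $x=Ty$ is represented by
\[
\pi(T)=\bigwedge_{j=1}^n\Big(dy_j+\sum_iT_{ij}\,dx_i\Big).
\]
Let $P_\tau$ be the closed convex cone generated by the $\pi(T)$ with operator norm $\|T\|\leq\tau$. Let $P_\tau^*$ be its dual cone.

\begin{lemma}\label{lem:planes}
Let $0<\tau\leq1$.
\begin{enumerate}
\item $P_\tau\subset P_{1/\tau}^*\subset P_1^*$, and $|\xi|\leq C\xi_0$ on $P_1^*$.
\item If $\tau<1$, then $|\alpha||\beta|\leq C_\tau\ip\alpha\beta$ for all $\alpha\in P_\tau$ and $\beta\in P_1^*$.
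\item Let $0\neq\xi\in P_{1/\tau}^*$. If $\iota_p\xi=0$, then $|p_y|\leq\tau|p_x|$. If $q\wedge\xi=0$, then $|q_x|\leq\tau|q_y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusions hold because $\ip{\pi(T)}{\pi(T')}=\det(I+T^TT')\geq0$ when $\|T\|\|T'\|\leq1$. For $0\neq\beta\in P_1^*$, the function $\ip{\pi(T)}{\beta}$ is a nonzero linear combination of the minors of $T$, including the empty minor $1$. It is affine in each entry, hence harmonic. Being nonnegative for $\|T\|\leq1$, it is positive for $\|T\|<1$. Compactness gives 2, and taking $\alpha=dy$ completes 1.

For 3, write $\ip{\pi(T)}{\xi}=\xi_0+\mathrm{tr}(\Xi^TT)+\cdots$, omitting minors of order at least two. Testing with $T$ of rank one gives $\|\Xi\|\leq\tau\xi_0$. The components of $\iota_p\xi=0$ with no factor $dx_i$ say that $\xi_0p_y=-\Xi^Tp_x$. The components of $q\wedge\xi=0$ with one such factor say that $\xi_0q_x=\Xi q_y$.
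\end{proof}

A vector $p$ is a \emph{subgradient} of $W$ at $z$ if $p=\nabla\varphi(z)$ for a $C^1$ function $\varphi$ such that $W-\varphi$ has a finite local minimum at $z$. Let $\U_\tau$ be the class of lower semicontinuous functions $R^N\to(-\infty,\infty]$ whose subgradients all satisfy $|p_y|\leq\tau|p_x|$. Define $\V_\tau$ by exchanging $x$ and $y$.

These are viscosity supersolution conditions, so it is enough to test with smooth $\varphi$. They are preserved by translations, addition of constants, attained pointwise minima, and locally uniform limits. At a point of differentiability, the gradient is a subgradient.

Let $\xi_h$ be form-valued Radon measures, indexed by a sequence $h\to0$. Pass to a subsequence along which $-h\log|\xi_h|(O)$ converges in $[-\infty,\infty]$ for each rational open ball $O$. The \emph{rate} $W(z)$ is the supremum of these limits over the balls containing $z$. It is lower semicontinuous. For continuous $\varphi$, compact $Z$ and open $O$, covering by small balls gives the usual Laplace bounds
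\begin{equation}\label{eq:laplace}
\begin{aligned}
\liminf\Big(-h\log\int_Ze^{\varphi/h}d|\xi_h|\Big)&\geq\min_Z(W-\varphi),\\
\limsup\Big(-h\log\int_Oe^{\varphi/h}d|\xi_h|\Big)&\leq\inf_O(W-\varphi).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:rate}
Suppose that the $\xi_h$ take values in $P_{1/\tau}^*$, with $0<\tau\leq1$, and have rate $W>-\infty$. If $d^*\xi_h=0$, then $W\in\U_\tau$. If $d\xi_h=0$, then $W\in\V_\tau$.
\end{lemma}

\begin{proof}
Let $p=\nabla\varphi(z)$ be a subgradient. The minimum of $W-\varphi$ can be assumed strict on a closed ball $Z$ about $z$. Restrict $e^{\varphi/h}\xi_h$ to $Z$, and normalize it so that its $dy$ component has mass one. By \eqref{eq:laplace} and Lemma \ref{lem:planes}, a subsequence converges to a point mass at $z$ with coefficient $\xi\in P_{1/\tau}^*$, where $\xi_0=1$.

Test the equation $d^*\xi_h=0$ against $h\psi e^{\varphi/h}\vartheta$. Here $\vartheta$ is a constant $(n-1)$-form, and $\psi$ is a cutoff supported in $Z$ that equals one near $z$. The normalized limit is $\ip{\xi}{p\wedge\vartheta}=0$, so $\iota_p\xi=0$. In the same way, $d\xi_h=0$ gives $p\wedge\xi=0$. Apply part 3 of Lemma \ref{lem:planes}.
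\end{proof}

\section{Masses of equal sign}
For $\varepsilon=1$ the splitting comes from a zero mode of Witten's deformed Laplacian \cite{Witten}. The exponential decay of such modes was studied by Helffer and Sj\"ostrand \cite{HS}. The additional fact needed here is that (A) provides a zero mode with values in $P_{\tau_0}$.

\begin{proof}[Proof of Proposition \ref{prop:split} for $\varepsilon=1$]
Let $d_h=hd+g\wedge{}$ and $d_h^*=hd^*+\iota_g$. On $n$-forms,
\[
\Delta_h=d_hd_h^*+d_h^*d_h=\big(-h^2\Delta+|g|^2-h\Delta S\big)+2h\sum_{i,j}H_{ij}\,dz_i\wedge\iota_j .
\]
The first term is a scalar Schr\"odinger operator with a smooth potential that is bounded below. It is essentially self-adjoint on $C_c^\infty$, and its semigroup preserves positivity \cite{RS}. The second term is bounded. Its semigroup acts pointwise by the $n$th exterior power of $e^{-2htH}$, which preserves $P_{\tau_0}$ by Lemma \ref{lem:cone}. By the Trotter product formula, $e^{-t\Delta_h}$ preserves the $L^2$ forms with values in $P_{\tau_0}$. So does its strong limit $\Pi$ as $t\to\infty$, which is the orthogonal projection onto
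\[
\ker\Delta_h=\{\omega\in L^2:d_h\omega=d_h^*\omega=0\}.
\]

Choose nonzero smooth bump functions $\psi_1,\psi_2\geq0$, and set
\[
\omega_1=e^{-S/h}\psi_1(y)\,dy,\qquad\omega_2=e^{S/h}\psi_2(x)\,dy .
\]
Both lie in $L^2$ by (B), and $d_h\omega_1=d_h^*\omega_2=0$. The space $L^2$ is the orthogonal sum of $\ker\Delta_h$, the closure of $d_hC_c^\infty$, and the closure of $d_h^*C_c^\infty$. The form $\omega_1$ has no component in the third summand, and $\omega_2$ has none in the second. Hence $\ip{\Pi\omega_1}{\Pi\omega_2}=\ip{\omega_1}{\omega_2}>0$. So $\omega_h=\Pi\omega_1/\|\Pi\omega_1\|_2$ is a zero mode with values in $P_{\tau_0}$.

Let $W$ be the rate of $\omega_h$. It is nonnegative because $\|\omega_h\|_2=1$. The equation $\Delta_h\omega_h=0$ gives
\[
h^2\|\nabla\omega_h\|_2^2+\big\||g|\,\omega_h\big\|_2^2\leq Ch .
\]
Since $|g|\geq1$ outside a ball, a fixed cutoff $\psi$ satisfies $\|\psi\omega_h\|_2\geq1/2$ and $\|\nabla(\psi\omega_h)\|_2\leq Ch^{-1/2}$ for small $h$. Nash's inequality $\|u\|_2^{1+2/N}\leq C\|\nabla u\|_2\|u\|_1^{2/N}$ then gives $\|\psi\omega_h\|_1\geq h^{N/4}/C$. By \eqref{eq:laplace}, $W$ is finite somewhere.

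Now $d^*(e^{-S/h}\omega_h)=0$ and $d(e^{S/h}\omega_h)=0$. Lemma \ref{lem:rate} shows that $W+S\in\U_{\tau_0}$ and $W-S\in\V_{\tau_0}$. By \eqref{eq:transverse}, the subgradients of $W$ are bounded by a constant times $|g|$. A lower semicontinuous function that is finite somewhere in an open ball, and has bounded subgradients there, is Lipschitz there \cite[Theorem 1.7.3]{CLSW}. Take $U=(S+W)/2$ and $V=(S-W)/2$.
\end{proof}

\section{Masses of opposite sign}\label{sec:opposite}
For $\varepsilon=-1$ the corresponding Laplacian is not elliptic, and a different construction is needed. A rough splitting is first obtained by convex duality. It is then sharpened by a Hamilton-Jacobi flow.

By (B), a constant can be added so that $S\geq0$. Also $S\to\infty$ at infinity, and $|g|^2\leq C(1+S)$. Let $\phi_t$ be the flow of $X=Qg$, and put $\tau(t)=\max(e^{-\delta t},\tau_0)$. Lemma \ref{lem:cone} has the following consequences for $t\geq0$.
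\begin{itemize}
\item The derivative of $\phi_{-t}$ carries $P_1$ into $P_{\tau(t)}$.
\item If $U\in\U_{\tau(s)}$, then $U\circ\phi_t\in\U_{\tau(s+t)}$. If $V\in\V_{\tau(s)}$, then $V\circ\phi_{-t}\in\V_{\tau(s+t)}$.
\end{itemize}
Fix a truncation $\Sigma=\Theta(S)$. Here $\Theta$ is smooth with $0\leq\Theta'\leq1$, is the identity on $[0,\max_\Omega S]$, and equals a constant $\Sigma_\infty$ for large arguments.

\begin{lemma}\label{lem:seed}
For each $s>0$ there are Lipschitz functions $U\in\U_1$ and $V\in\V_1$, with values in $[0,\Sigma_\infty]$, such that
\[
U+V\leq S,\qquad U\circ\phi_s+V\circ\phi_{-s}\geq\Sigma .
\]
\end{lemma}

The first step of the proof combines Sullivan's duality between positive cycles and closed forms \cite{Sullivan} with a logarithmic objective like that of Eisenberg and Gale \cite{EG}. Brackets between a measure and a form include integration over $R^N$.

\begin{proof}
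\emph{Step 1: a dual pair of forms.} Let $\sigma(y)$ be the probability density proportional to $(1+|y|^2)^{-n}$. For a continuous compactly supported $n$-form $\theta$, define
\[
\mathcal N(\theta)=\inf\{\lambda\geq0:\ \lambda\sigma\,dy+d\vartheta-\theta\in P_1^*\text{ everywhere, for some }\vartheta\in C_c^\infty\}.
\]
This is finite because $dy$ is interior to $P_1^*$, and it is sublinear. The set $\mathcal A$ of linear functionals $\alpha\leq\mathcal N$ is convex and compact under pointwise convergence. By the Hahn-Banach theorem, $\mathcal N(\theta)=\max_{\mathcal A}\ip\alpha\theta$.

Every $\alpha\in\mathcal A$ is nonnegative on forms with values in $P_1^*$, so it is a Radon measure with values in $P_1$. Testing with $\pm d\vartheta$ and with cutoffs of $\sigma\,dy$ gives $d^*\alpha=0$ and $\int\sigma\,d\alpha_0\leq1$. Moreover, $\mathcal A$ contains $\rho(x)\,dy$ for every smooth probability density $\rho$.

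Fix $h>0$. Let $z_i$ be the $O(h^{-N})$ points of the lattice $hZ^N$ within distance one of $\{S\leq2\Sigma_\infty\}$. Let $\psi_i(z)=\psi((z-z_i)/h)$ for a fixed nonzero bump function $0\leq\psi\leq1$. Put $w_i=e^{-\Sigma(z_i)/h}$ and $w=\sum_iw_i$. Choose $\alpha\in\mathcal A$ to maximize $\sum_iw_i\log\ip{\alpha}{\psi_i\,dy}$. The maximum is finite and attained. Set
\[
f=\sum_i\frac{w_i\,\psi_i}{\ip{\alpha}{\psi_i\,dy}} .
\]
The first-order condition says that $\ip{\alpha'}{f\,dy}\leq\ip{\alpha}{f\,dy}=w$ for all $\alpha'\in\mathcal A$. So $\mathcal N(f\,dy)=w$. Hence there is a smooth closed form $\beta=\lambda\sigma\,dy+d\vartheta$ with
\[
\beta-f\,dy\in P_1^*,\qquad\lambda\leq w+e^{-\Sigma_\infty/h}.
\]
Since $\ip\alpha\beta\leq\lambda$, it follows that $\ip{\alpha}{\beta-f\,dy}\leq e^{-\Sigma_\infty/h}$. With $\chi=e^{\Sigma/h}$, this gives
\begin{equation}\label{eq:upper}
\ip{\alpha}{\chi\beta}\leq1+\sum_iw_i\max_{\mathrm{supp}\,\psi_i}\chi=O(h^{-N}).
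\end{equation}

Let $U_0,V_0$ be the rates of $\alpha,\beta$ along a common sequence $h\to0$. Both are nonnegative, because $\int\sigma\,d\alpha_0\leq1$ and $\int\beta_0(x,y)\,dy=\lambda=O(h^{-N})$ for each $x$. Lemma \ref{lem:rate} gives $U_0\in\U_1$ and $V_0\in\V_1$. Any ball $Z$ containing the support of $\psi_i$ satisfies
\[
|\alpha|(Z)\int_Z|\beta|\geq\ip{\alpha}{\psi_i\,dy}\int_Zf\geq w_i\,h^N\!\int\psi .
\]
Use \eqref{eq:laplace} and shrink the ball. This shows that
\begin{equation}\label{eq:below}
U_0+V_0\leq\Sigma\leq S\qquad\text{on }\{S\leq2\Sigma_\infty\}.
\end{equation}

\emph{Step 2: transport.} Let $\alpha^t$ be the pushforward of the current $\alpha$ by $\phi_{-t}$, and let $\beta^t=\phi_{-t}^*\beta$. For $t\geq0$ they take values in $P_{\tau(t)}$ and $P_1^*$. They satisfy $d^*\alpha^t=d\beta^t=0$, and their rates are $U_0\circ\phi_t$ and $V_0\circ\phi_{-t}$.

The differentiations and integrations by parts below are justified as follows, for fixed $h$. Outside a compact set, the $y$ component of $X$ depends only on $y$, and equals $-My$ for large $|y|$. So for bounded $t$ and $v$, the form $\beta^t(\cdot+v)$ and its derivatives in $t$ and $v$ are $O(\sigma)$. Also $\int\sigma\,d|\alpha^t|<\infty$, and $\chi$ is constant outside a compact set. Cutting off at a large radius shows that $\ip{\alpha^t}{d\vartheta}=0$ whenever $\vartheta=O((1+|z|)\sigma)$ and $d\vartheta=O(\sigma)$.

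Write $\nabla\chi=\chi'g$, where $\chi'\geq0$. Cartan's formula gives
\begin{align*}
\frac{d}{dt}\ip{\alpha^t}{\chi\beta^t}
&=-\ip{\alpha^t}{(X\cdot\nabla\chi)\beta^t+2\chi\,d\iota_X\beta^t}\\
&=-\ip{\alpha^t}{(X\cdot\nabla\chi)\beta^t-2\,d\chi\wedge\iota_X\beta^t}
=-\ip{\mathcal R\alpha^t}{\chi'\beta^t},
\end{align*}
where $\mathcal R\xi=Q(g)\xi-2X\wedge\iota_g\xi$.

The operator $\mathcal R$ preserves $P_1$. To see this, suppose that $Q(g)\neq0$. Then $\mathcal R/Q(g)$ is the $n$th exterior power of the reflection $I-2Xg^T/Q(g)$, which preserves the quadratic form $Q$. The graphs with $\|T\|\leq1$ are exactly the $n$-planes on which $Q\leq0$. So $\mathcal R\pi(T)$ is a multiple of some $\pi(T')$ with $\|T'\|\leq1$. The multiple is its $dy$ component, which is $|g|^2+2g_x^TTg_y\geq0$. The case $Q(g)=0$ follows by continuity in the vector $g$.

Thus $\ip{\alpha^t}{\chi\beta^t}$ is nonincreasing, and \eqref{eq:upper} holds for $\alpha^s,\beta^s$ as well.

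\emph{Step 3: translation.} Put $J(v)=\ip{\alpha^s}{\chi\,\beta^s(\cdot+v)}$. The same integration by parts gives
\[
\partial_iJ(v)=-\ip{\alpha^s}{d\chi\wedge\iota_i\beta^s(\cdot+v)} .
\]
Now $|d\chi|\leq C\chi/h$ and $\tau(s)<1$. Part 2 of Lemma \ref{lem:planes} therefore gives $|\nabla J|\leq C_sJ/h$, with $C_s$ independent of $h$. So $J(v)\leq Ch^{-N}e^{C_s|v|/h}$.

Let $O,O'$ be the open balls of radius $\epsilon$ about $z,z'$. Integrate over $|v-(z'-z)|\leq2\epsilon$ and use Lemma \ref{lem:planes} once more. The result is
\[
\int_O\chi\,d|\alpha^s|\int_{O'}|\beta^s|\leq C_s'\,h^{-N}e^{C_s(|z-z'|+2\epsilon)/h}.
\]
Apply \eqref{eq:laplace} and let $\epsilon\to0$. For all $z,z'$,
\begin{equation}\label{eq:above}
U_0(\phi_sz)+V_0(\phi_{-s}z')\geq\Sigma(z)-C_s|z-z'| .
\end{equation}

Replace $U_0$ and $V_0$ by their minima with $\Sigma_\infty$. This preserves their classes and \eqref{eq:above}. By \eqref{eq:below}, it makes $U_0+V_0\leq S$ everywhere. Finally set $U(z)=\min_{z'}\{U_0(z')+\kappa|z-z'|\}$, and define $V$ likewise. The function $\Sigma$ is Lipschitz and $\phi_{\pm s}$ are bi-Lipschitz. So for large $\kappa$, inequality \eqref{eq:above} gives $U\circ\phi_s+V\circ\phi_{-s}\geq\Sigma$.
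\end{proof}

The functions in Lemma \ref{lem:seed} have slope $1$ instead of $\tau_0$, and their Lipschitz constants may diverge as $s\to0$. Both defects are removed by evolving them according to
\begin{equation}\label{eq:HJ}
\partial_tU=X\cdot\nabla U-Q(\nabla U),\qquad\partial_tV=-X\cdot\nabla V+Q(\nabla V).
\end{equation}
Exchanging $x$ and $y$ preserves (A) and (B), and reverses the signs of $Q$ and $X$. So every statement about $U$ has a counterpart for $V$.

\begin{lemma}\label{lem:flow}
For bounded Lipschitz initial data in $\U_1$, the first equation in \eqref{eq:HJ} has a locally Lipschitz viscosity solution that obeys the same upper and lower bounds and satisfies $U(t,\cdot)\in\U_{\tau(t)}$. For each $s>0$, the function $\tilde U(t,z)=e^{2\ell s}U(t,\phi_sz)$ is a supersolution.
\end{lemma}

\begin{proof}
For a quadratic form $G$, let $E_t^G$ be the viscosity solution semigroup of $\partial_tu+G(\nabla u)=0$ on bounded Lipschitz functions \cite{CL}. It obeys the comparison principle and commutes with translations and addition of constants. So it preserves bounds and Lipschitz constants, and $E_t^Gu-u=O(t)$. If $\varphi$ is smooth and constant outside a compact set, comparison gives
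\begin{equation}\label{eq:consistent}
E_t^G\varphi=\varphi-tG(\nabla\varphi)+O(t^2).
\end{equation}

For $\tau\leq1$, write $Q=G+G'$, where
\[
G(p)=\tau^2|p_x|^2-|p_y|^2,\qquad G'(p)=(1-\tau^2)|p_x|^2 .
\]
A bounded Lipschitz function $u$ lies in $\U_\tau$ exactly when it is a supersolution of $G(\nabla u)=0$. By comparison and \eqref{eq:consistent}, this is equivalent to $E_t^Gu\leq u$ for all $t\geq0$. The semigroup $E^G$ preserves that property. The semigroup $E^{G'}$ also preserves $\U_\tau$, because the Hopf-Lax formula writes it as a minimum of translates plus constants.

With time step $\epsilon$, and with $\tau=\tau(j\epsilon)$ at step $j$, define
\[
U^{j+1}=\big(E_\epsilon^{G'}E_\epsilon^GU^j\big)\circ\phi_\epsilon .
\]
Then $U^j\in\U_{\tau(j\epsilon)}$ by induction. Each step multiplies the Lipschitz constant by at most $e^{\ell\epsilon}$. On bounded time intervals, it changes the value at $z$ by $O(\epsilon(1+|z|))$. So a subsequence of the interpolants converges locally uniformly as $\epsilon\to0$. The scheme is monotone, commutes with constants, and is consistent with \eqref{eq:HJ} by \eqref{eq:consistent}. Any locally uniform limit of such a scheme is a viscosity solution \cite{BS}.

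For the last claim, (A) gives $a+b\geq2|c|$. Hence for every vector $\zeta$,
\[
\zeta^TH\zeta\geq(|\zeta_x|-|\zeta_y|)(a|\zeta_x|-b|\zeta_y|)\geq-\ell\,|Q(\zeta)| .
\]
So along $\dot p=HQp$, the derivative of $Q(p)$ is at least $-2\ell|Q(p)|$. Let $(u,p)$ be a subgradient of $U$ in time and space at $(t,\phi_sz)$. Then $Q(p)\geq0$. The corresponding subgradient of $\tilde U$ is $(\tilde u,\tilde p)=e^{2\ell s}(u,(\nabla\phi_s)^Tp)$, and $Q(\tilde p)\geq e^{2\ell s}Q(p)$. Since the flow carries $X$ to itself,
\[
\tilde u\geq e^{2\ell s}\big(X(\phi_sz)\cdot p-Q(p)\big)\geq X(z)\cdot\tilde p-Q(\tilde p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split} for $\varepsilon=-1$]
Fix $0<s<1$, and evolve the functions of Lemma \ref{lem:seed} by Lemma \ref{lem:flow}. Define $\tilde U$ as above, and $\tilde V(t,z)=e^{2\ell s}V(t,\phi_{-s}z)$. The first task is to show that, for all $t\geq0$,
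\begin{equation}\label{eq:sandwich}
U+V\leq S,\qquad\tilde U+\tilde V\geq\Sigma .
\end{equation}
Both inequalities hold at $t=0$.

The following sum rule will be used \cite[Corollary 10.9]{RW}. If $u_1,u_2$ are locally Lipschitz and $u_1+u_2-\varphi$ has a local minimum, then $\nabla\varphi$ is the sum of two vectors that are limits of subgradients of $u_1$ and $u_2$ at points tending to the minimizer. The analogous statement holds at a maximum. If the spatial parts $p,q$ of these vectors satisfy $p+q=\rho g$, then
\[
Q(p)-Q(q)=\rho\,X\cdot(p-q).
\]
In that case the two right sides in \eqref{eq:HJ} add up to
\begin{equation}\label{eq:sum}
(1-\rho)\,X\cdot(p-q).
\end{equation}

For $\epsilon,t_1>0$, the function $U+V-S-\epsilon/(t_1-t)$ attains a maximum on $[0,t_1)\times R^N$. Suppose that this occurs at $t>0$. There $\rho=1$, so the subsolution inequalities make the time components sum to at most zero. But they sum to $\epsilon/(t_1-t)^2$. So the maximum is at $t=0$, and letting $\epsilon\to0$ proves the first inequality.

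For the second, take $0<\epsilon'<1$ and minimize
\[
\tilde U+\tilde V-\Sigma+\epsilon'\log(1+S)+\epsilon/(t_1-t).
\]
At a minimum with $t>0$, one has $\rho=\Theta'(S)-\epsilon'/(1+S)\leq1$. The supersolution inequalities show that \eqref{eq:sum} is at most $-\epsilon/t_1^2$. Also $|p_y|\leq\tau(s)|p_x|$ and $|q_x|\leq\tau(s)|q_y|$. If $\rho>0$, then \eqref{eq:sum} is nonnegative, because $Q(p)\geq0\geq Q(q)$. If $\rho\leq0$, then $|\rho|\leq\epsilon'/(1+S)$, and \eqref{eq:transverse} bounds the magnitude of \eqref{eq:sum} by $C_s|\rho||g|^2=O(\epsilon')$. Either case is a contradiction for small $\epsilon'$. So the minimum is at $t=0$. Letting $\epsilon'\to0$ and then $\epsilon\to0$ proves \eqref{eq:sandwich}.

Now freeze $t=\delta^{-1}\log(1/\tau_0)$. Then $U,\tilde U\in\U_{\tau_0}$ and $V,\tilde V\in\V_{\tau_0}$. Fix $K>2(\mathrm{Lip}\,\Sigma+1)/\gamma_{\tau_0}$, which is independent of $s$. For $0<\epsilon<1$, minimize
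\[
\tilde U(z)+\tilde V(z')-\Sigma(z)+K|z-z'|+\epsilon\sqrt{1+|z|^2}.
\]
A minimum with $z\neq z'$ would give subgradients $p$ of $\tilde U$ and $q$ of $\tilde V$ with $|q|=K$ and $|p+q|\leq\mathrm{Lip}\,\Sigma+1$. That contradicts \eqref{eq:transverse}. So the minimum has $z=z'$, and is nonnegative by \eqref{eq:sandwich}. Letting $\epsilon\to0$ gives
\[
\tilde U(z)+\tilde V(z')\geq\Sigma(z)-K|z-z'| .
\]
Evaluate this at $\phi_{-s}z$ and $\phi_sz'$, with $z,z'\in\Omega$. Since $0\leq U,V\leq\Sigma_\infty$, and $\Sigma=S$ on $\Omega$,
\[
U(z)+V(z')\geq S(z)-K|z-z'|-O(s).
\]
Together with $U+V\leq S$, this shows that on $\Omega$
\[
U+V=S+O(s),\qquad|U(z)-U(z')|\leq\big(K+\max_\Omega|g|\big)|z-z'|+O(s).
\]
So $U$ and $V$ converge uniformly on $\Omega$ along some sequence $s\to0$. The limits are Lipschitz and add up to $S$. In the interior they inherit the subgradient conditions with slope $\tau_0$, which therefore hold for their gradients almost everywhere.
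\end{proof}

\section{Discussion}
Seung \cite{Seung} asked for convergence results when the payoff is neither convex in $x$ nor concave in $y$. Among curvature conditions, Theorem \ref{thm:main} gives the full answer. Both properties may fail, and in parts of the space both may be reversed. Corollary \ref{cor:maximal} marks the limit: at each point one of the two diagonal blocks must be definite, although the block and its sign may vary.

The Newtonian viewpoint is also complete in a precise sense. Every curvature condition that guarantees convergence is a condition of positive friction, once unequal masses and a local multiplier are allowed. The Lyapunov function, however, is no longer an explicit expression in $S$ and its gradient. Its construction uses the payoff throughout a region.

The theorems do not assert that trajectories are bounded, or that their limits are minimax equilibria. Neither could follow from these hypotheses, because the family $\K_{\mu,\nu}$ is closed under reversal of time. Boundedness has to come from a separate assumption, such as a trapping region. Nonconvex hypotheses, such as a lower bound on the singular values of $S_{xy}$, also lie outside the classification. Whether quadratic payoffs decide convergence for those is left open.

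\end{document}
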